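# τ-dependence and functions of independent variables. The exact rate for causal representations on finite alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stationary sequences with finitely many values, we compare the τ-dependence of Dedecker and Prieur with representability as a function of an iid sequence. Such a sequence is τ-dependent if and only if it is a two-sided function of an iid sequence. For causal functions there is an exact threshold. Given positive numbers $a_n$, every finite-valued stationary sequence with $\tau_\infty(n)=O(a_n)$ is a causal function of an iid sequence if and only if $\liminf a_n^{1/n}=0$. In particular, there is a geometrically τ-dependent sequence on eight letters which has no causal representation, whatever the noise.

*Key words:* Dependence coefficients – Coupling – Bernoulli shifts – Wiener's problem – Entropy

## 1. Introduction and definitions

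Let $X=(X_i)_{i\in\mathbb Z}$ be a stationary sequence with values in a finite set $E$, let $\mathcal M_0=\sigma(X_i,i\le0)$, and write $X_J=(X_j)_{j\in J}$. Dedecker and Prieur (2005, Section 7) measure the dependence between $\mathcal M_0$ and $X_J$ by the mean Kantorovich distance between the conditional law of $X_J$ and its unconditional law. For the discrete metric on $E$, their coefficients are

$$\tau(\mathcal M_0,X_J)=\min\sum_{j\in J}\mathbb P(X_j\ne X_j^*),\qquad \tau_\infty(n)=\sup_J\frac{\tau(\mathcal M_0,X_J)}{|J|}.$$

The minimum is over copies $X_J^*$ of $X_J$ independent of $\mathcal M_0$, and the supremum is over finite nonempty sets $J\subset[n,\infty)$. Another metric on $E$ changes $\tau_\infty$ only by a bounded factor. We call $X$ *τ-dependent* if $\tau_\infty(n)\to0$.

**Definition 1.** *The sequence $X$ is a Bernoulli shift if it has the law of $(f((\zeta_{i+j})_{j\in\mathbb Z}))_{i\in\mathbb Z}$, with $f$ measurable and $\zeta$ iid in a standard Borel space. It is causal if $f$ can be chosen to depend only on the coordinates $j\le0$.*

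The coefficient τ was proposed as an alternative to writing a sequence as a function of a simpler one. Yet the standard way to bound it uses such a representation: if $X$ is causal, one resamples the noise up to time 0 and obtains $\tau_\infty(n)\to0$. Causal representations are also the starting point of the theory of Wu (2005). How much larger, then, is the class of τ-dependent sequences? Does a fast enough decay of $\tau_\infty$ force a causal representation?

The second question is a quantitative form of a problem of Wiener (1958), who expected a trivial backward tail to suffice. Causal representations are known for mixing Markov chains on countable sets (Rosenblatt (1960)) and for chains with infinite memory under continuity or contraction assumptions (Comets, Fernández and Ferrari (2002), Doukhan and Wintenberger (2008)). For codings from a prescribed source, see Ornstein and Weiss (1975) and Propp (1991). These results rest on assumptions about the transition probabilities. A rate for $\tau_\infty$ only describes what happens after a gap.

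On the negative side, Rosenblatt (2009) showed that a trivial tail is not enough. Indeed there are sequences with trivial tails which are not Bernoulli shifts at all (Kalikow (1982)). Doukhan and Truquet (2026) give uniformly ergodic autoregressions which are not causal functions of their natural innovations. Neither phenomenon answers our question: τ-dependent sequences are Bernoulli shifts, and we allow any noise.

Our first result identifies the class of τ-dependent sequences. One implication follows from Ornstein's theory; the point is the converse.

**Theorem 1.** *A finite-valued stationary sequence is τ-dependent if and only if it is a Bernoulli shift.*

The main result gives the exact rate for causality.

**Theorem 2.** *Let $(a_n)$ be a sequence of positive numbers. The following are equivalent.*

1. *Every finite-valued stationary sequence with $\tau_\infty(n)=O(a_n)$ is causal.*
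2. $\liminf_{n\to\infty}a_n^{1/n}=0$.

*Moreover, for some $\rho_0<1$, there is a stationary sequence on eight letters with $\tau_\infty(n)=O(\rho_0^n)$ which is a function of the present and the future of an iid sequence, but is not causal.*

Thus no geometric rate is sufficient, although the alphabet of our counterexample grows as the rate improves. The sufficient condition covers sequences which are not strongly mixing (Remark 1). It gives the existence of a representation, with no estimate on the function $f$.

Theorem 1 is proved in Section 2, and the sufficiency in Theorem 2 in Section 3. In Section 4 we build a geometrically τ-dependent sequence from rare parity checks at all dyadic scales. In Section 5 we show that it is not causal. The idea is to reveal a hypothetical causal noise from time 0 on. Long windows of the sequence remain uncertain, while short ones become almost deterministic. But a causal generator cannot prepare for the checks, and they transfer uncertainty from long windows to shorter ones.

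Several tools are borrowed. The sequential coupling of Section 2 is that of Marton (1986). The category argument on joinings goes back to Burton and Rothstein (1977), and Propp (1991) used it for one-sided codings. The random tables of Section 4 act as hash functions in the sense of Carter and Wegman (1979). Testing a filtration by resampling its remote past is in the spirit of Vershik (1995).

Logarithms are in base 2. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $\beta(S,T)=\mathbb E\|\mathbb P_{T|S}-\mathbb P_T\|$. Entropy and mutual information are denoted by $\mathrm H$ and $\mathrm I$. By Pinsker's inequality, $\|P-Q\|^2$ is at most the relative entropy. By Fano's inequality, $\mathrm H(S|S')\le2\sqrt\varepsilon+\varepsilon\log M$ if $S$ takes $M$ values and $\mathbb P(S\ne S')\le\varepsilon$.

## 2. Entropy and coupling

**Lemma 1.** *Let $(Z,X)$ be jointly stationary and finite-valued. For $j\ge0$,*

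$$\mathrm I(Z_{j+1};X_{\le0}\mid Z_{\le j})\le\mathrm H(X_0\mid Z_{\le j}).\tag{2.1}$$

*If $S$ is a function of $Z_{(0,T]}$, then*

$$\beta(X_{\le0},S)\le\beta(Z_{\le0},S)+\sqrt{T\,\mathrm H(X_0|Z_0)}.\tag{2.2}$$

**Proposition 1.** *Let $(Y,X)$ be jointly stationary and finite-valued, with $Y$ iid. Assume that $\mathbb P(X_0\ne f(Y_{[-s,r]}))\le\varepsilon$, where $r,s\ge0$. For integers $0\le G\le T$,*

$$\tau_\infty(G+s+1)\le2\varepsilon+\beta(X_{\le0},Y_{(G,T]})+(r+s+1)\sqrt{\mathrm H(X_0|Y_{\le T})}.$$

*Proof of Lemma 1.* The entropy rate of $Z$ is at most that of $(Z_i,X_{i-j})_i$. Hence

$$\mathrm H(Z_{j+1}|Z_{\le j})\le\mathrm H(Z_{j+1}|Z_{\le j},X_{\le0})+\mathrm H(X_1|Z_{\le j+1}),$$

which is (2.1). By the chain rule, $\mathrm I(S;X_{\le0}|Z_{\le0})\le T\,\mathrm H(X_0|Z_0)$. Pinsker's inequality gives (2.2). □

*Proof of Proposition 1.* By Berbee's (1979) coupling, there is a copy $Y^*_{(G,T]}$ of $Y_{(G,T]}$, independent of $X_{\le0}$, which differs from it with probability $\beta(X_{\le0},Y_{(G,T]})$. For each $j>T$, use fresh randomness to couple $Y_j$ in the same way with a copy $Y_j^*$ independent of $(X_{\le0},Y_{<j})$. By (2.1),

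$$\mathbb P(Y_j\ne Y_j^*)^2\le\mathrm H(X_0|Y_{\le T}).$$

The sequence $Y^*_{>G}$ is iid and independent of $X_{\le0}$. Draw $X^*$ from the conditional law of $X$ given $Y_{>G}$, evaluated at $Y^*_{>G}$. For $i>G+s$, comparing both $X_i$ and $X_i^*$ with their approximations by $f$ bounds $\mathbb P(X_i\ne X_i^*)$ as claimed. □

*Proof of Theorem 1.* We have $m^{-1}\tau(\mathcal M_0,X_{[1,m]})\le n/m+\tau_\infty(n)$. If $X$ is τ-dependent, the left side therefore tends to 0 as $m\to\infty$. This is the very weak Bernoulli property, and a finite-valued very weak Bernoulli sequence is a Bernoulli shift (Ornstein (1974)).

Conversely, let $X$ be a Bernoulli shift. We may take the noise uniform on $[0,1]$. Approximate $X_0$, with error probability at most $\varepsilon$, by a function of finitely many binary digits of $\zeta_{-r},\dots,\zeta_r$. Let $Y_i$ consist of the first $m$ digits of $\zeta_i$. For $m$ and $T$ large, $\mathrm H(X_0|Y_{\le T})\le\varepsilon^2/(2r+1)^2$. Proposition 1 with $G=T$ gives $\tau_\infty(T+r+1)\le3\varepsilon$, and $\tau_\infty$ is nonincreasing. □

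## 3. Causal representations

**Proposition 2.** *A finite-valued stationary sequence with $\liminf\tau_\infty(n)^{1/n}=0$ is causal.*

*Remark 1.* This hypothesis does not imply strong mixing. Let $Y_i=(\eta_i,\eta_i')$ consist of independent fair signs, and let $L_k=2^{m_k}$. Call $i$ a $k$-site if $\eta'_i=1$ is followed by a run of exactly $m_k$ signs $-1$. At a $k$-site, let $W_i$ be the sign of $\eta_i+\dots+\eta_{i+4L_k}$. Let $W_i=0$ at all remaining sites, and put $X=(Y,W)$.

If $m_k$ grows fast enough, Proposition 1 with $G=T=r=4L_k$ and $s=0$ gives $\tau_\infty(4L_k+1)\le\exp(-L_k^2)$. On the other hand, $(-2L_k,-L_k]$ contains a $k$-site with probability bounded below. By the central limit theorem, the value of $W$ at the last such site has correlation bounded below with the sign of $\eta_{L_k}+\dots+\eta_{2L_k}$.

The proof of Proposition 2 uses two lemmas. The first finds a scale at which $X$ is almost a Markov chain.

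**Lemma 2.** *Under the hypothesis of Proposition 2, for every integer $K\ge3$ and every $\varepsilon>0$ there is $L\ge1$ such that*

$$\mathbb E\big\|\mathbb P_{X_{[0,KL)}|X_{<0}}-\mathbb P_{X_{[0,KL)}|X_{[-L,0)}}\big\|\le\varepsilon,\qquad\beta(X_{<0},X_{[L,2L)})\le\varepsilon.\tag{3.1}$$

A map between words is *adapted* if its $j$-th output letter depends only on the first $j$ input letters. A random map is always taken independent of its input.

**Lemma 3.** *Let $P,Q$ be laws on $E^N$, and let $Y$ have law $Q$. There is a random adapted map $\psi$ such that $\psi(Y)$ has law $P$ and $\mathbb P(\psi(Y)\ne Y)\le2\|P-Q\|^{1/2}$.*

*Proof of Lemma 2.* Put $J(m)=\mathrm I(X_{<0};X_{[0,m)})$. Given a large $M$, choose a large $g$ with $\tau_\infty(g)\le e^{-2Mg}$, and let $T=\lfloor e^{Mg}\rfloor$. The word $X_{[g,T)}$ equals a copy independent of $X_{<0}$ except with probability at most $1/T$. By Fano's inequality, $J(T)\le(g+1)\log|E|+2$.

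Consider the scales $L=g(K+1)^j$, $j\ge0$, with $(K+1)L\le T$. There are at least $c_KMg$ of them, for some $c_K>0$. Hence one of them satisfies

$$\mathrm I(X_{<-L};X_{[0,KL)}\mid X_{[-L,0)})=J((K+1)L)-J(L)\le C_{K,E}/M.$$

For large $M$, Pinsker's inequality gives the first bound. The second holds because $L\tau_\infty(g)\le e^{-Mg}$. □

*Proof of Lemma 3.* We may assume that $\delta=\|P-Q\|^{1/2}>0$. Write $P(u)$ and $Q(u)$ for the probabilities of a prefix $u$. Call $u$ admissible if $P(v)\ge(1-\delta)Q(v)$ for all prefixes $v$ of $u$, including $u$. Put $g(u)=(1-\delta)Q(u)$ for admissible $u$, and $g(u)=0$ otherwise. Then $\varrho=P-g\ge0$.

Toss a coin with probability $1-\delta$ of heads. On heads, copy each input letter as long as the input, including that letter, is admissible. In all other cases, if $u$ is the output so far, output $a$ with probability proportional to $\varrho(ua)$.

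Suppose that the output starts with $u$ with probability $P(u)$. The probability that this happens and the next letter is not copied is $P(u)-\sum_ag(ua)=\sum_a\varrho(ua)$. So the output starts with $ua$ with probability $g(ua)+\varrho(ua)=P(ua)$. By induction it has law $P$.

The minimal inadmissible words $v$ define disjoint events and satisfy $\delta Q(v)\le Q(v)-P(v)$. Their total $Q$-mass is thus at most $\delta$, which proves the bound. □

*Proof of Proposition 2.* Let $\zeta$ be iid and uniform on $\{0,1\}^{\mathbb N}$. Let $\mathcal J$ be the set of stationary couplings of $X$ and $\zeta$ under which $\zeta_{>0}$ is independent of $(X,\zeta)_{\le0}$. It is nonempty, compact and metrizable for weak convergence.

Let $\mathcal O_\alpha$ be the set of couplings in $\mathcal J$ under which $\mathbb P(X_0\ne f(\zeta_{\le0}))<\alpha$ for some measurable $f$. It is open, since $f$ may be taken to depend on finitely many bits. By Baire's theorem, it suffices to prove that every $\mathcal O_\alpha$, $\alpha>0$, is dense.

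Fix $\mu\in\mathcal J$ and $m\ge1$, and let $\xi_i$ be the first $m$ bits of $\zeta_i$. We seek a coupling in $\mathcal O_\alpha$ under which $(X,\xi)_{[0,m)}$ has almost the same law as under $\mu$. The other bits of $\zeta$ serve as auxiliary randomness. Take $L$ from Lemma 2, and put

$$N=KL,\qquad S=X_{[-L,0)},\qquad U=X_{[0,N-2L)},\qquad S'=X_{[N-L,N)}.$$

By (3.1) and the triangle inequality,

$$\mathbb E\|\mathbb P_{U|S}-\mathbb P_{U|S,S'}\|\le2\varepsilon,\qquad\mathbb E\|\mathbb P_{X_{[0,N)}|X_{<0},S'}-\mathbb P_{X_{[0,N)}|S,S'}\|\le2\varepsilon.\tag{3.2}$$

*One block.* Under $\mu$, each $\xi_j$ is independent of $(X,\xi)_{<j}$. Sampling the letters of $U$ successively therefore gives a random adapted map $\phi_s$ such that $(\xi,\phi_s(\xi))$ has, on $[0,N-2L)$, the $\mu$-law of $(\xi,U)$ given $S=s$.

Correct its output to the law $\mathbb P_{U|S=s,S'=s'}$ by Lemma 3, and append the last $2L$ letters according to their conditional law. This gives a random adapted map $\phi_{s,s'}$ whose output has the law of $X_{[0,N)}$ given $(S,S')=(s,s')$.

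Given the past $X_{<0}$, generate the next block as follows. All auxiliary randomness is read at time 0.

1. Draw a proposal $S^*$ with the law of $S'$, without looking at the past. From it draw $S'$, with law $\mathbb P_{S'|X_{<0}}$, by maximal coupling. Then $\mathbb P(S'\ne S^*)\le\varepsilon$.
2. Compute $\phi_{S,S'}(\xi)$, and correct it to the law $\mathbb P_{X_{[0,N)}|X_{<0},S'}$ by Lemma 3.

The block has the right conditional law and is adapted to $\xi$. By (3.2), each of the two corrections changes something with probability at most $3\sqrt\varepsilon$. Hence the law of $(X,\xi)_{[0,N-2L)}$ is within $6\sqrt\varepsilon$ of its law under $\mu$.

If the preceding block was generated in the same way, then $S$ equals the preceding proposal except with probability at most $\varepsilon$. The current block is then an adapted function of the noise alone, except with probability at most $2\varepsilon+3\sqrt\varepsilon$.

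*Stationarity.* Using auxiliary bits, mark each time independently with a small probability. At every mark, abandon the current block and start a new succession of blocks. Given the marks, start this procedure at any mark, from a stationary past independent of the later noise. The result has the law of $X$, and the joint laws obtained from different starting marks are consistent. They define a stationary coupling, which belongs to $\mathcal J$.

When the marks are sufficiently rare, the following holds with probability at least $1-(m+3)/K$: the window $[0,m)$ lies in the first $N-2L$ places of a complete block which follows another complete block. Taking $K$ large and $\varepsilon$ small ends the proof. □

## 4. A geometrically τ-dependent sequence

### 4.1. Construction

Fix an integer $B\ge1$, to be chosen in Section 5. A *level* is an integer $l\ge10$ with $2^l\ge2B$. Whenever a level $l$ is under discussion, we write

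$$n=2^l,\qquad\Delta=40l.$$

The construction depends on deterministic tables: bits $\gamma_1,\gamma_2,\dots$ and, for each level, a map $\kappa_l:\{0,1\}^{3n}\to\{0,1,*\}$.

Let $Y_i=(\eta_i,\pi_i,V_i)$ be iid and uniform on $\{0,1\}^3$, and put $\kappa(l,u)=\kappa_l(\eta_{(u-3n,u]})$. The pair $(l,u)$ *fires* if $\kappa(l,u)\ne*$. Its *site* is $u-4n$. By induction on $l$, call the pair *active* if:

- it fires;
- no pair $(l,u')$ with $u-l^2\le u'<u$ fires;
- no active pair of lower level has the same site.

Whether $(l,u)$ is active depends only on $\eta_{(u-4n,u]}$. If $q$ is the site of an active pair $(l,u)$, set

$$W_q=\kappa(l,u)+\sum_{q<i\le u-\Delta}\gamma_{i-q}\pi_i\pmod2.\tag{4.1}$$

Otherwise set $W_q=V_q$. Our sequence is $X_q=(\eta_q,\pi_q,W_q)$, a function of $Y_{\ge q}$. Let $X^{(m)}$ be the sequence built with the levels $l\le m$ only.

A *context* at level $l$ is a triple $\mathbf x=(x,F,e)$. Here $x\in\{0,1\}^{3n}$, the set $F\subset[\Delta/2,\Delta)$ contains at least $\Delta/4$ integers, and $e\in\{0,1\}^F$. For a binary word $c=c_0\cdots c_{\Delta-1}$, let $\chi(\mathbf x,c)=1$ if, for some $r\in F$, the map $\kappa_l$ takes the value $e_r$ on the last $3n$ letters of $xc_0\cdots c_r$. Otherwise let $\chi(\mathbf x,c)=0$. Put $p(\mathbf x)=1-(1-B/n)^{|F|}$, and write $\langle\cdot\rangle$ for the uniform average over $c$.

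**Lemma 4.** *The tables can be chosen so that the following hold for all large $l$ and $g$.*

1. *The pair $(l,0)$ fires with probability at most $n^{-1/2}$. It fires together with some $(l,u)$, $-l^2\le u<0$, with probability at most $n^{-3/2}$.*
2. *For every context, $|\langle\chi(\mathbf x,\cdot)\rangle-p(\mathbf x)|\le n^{-6}$. If the words $x,x'$ of two contexts differ in their last $2n$ letters, then*
$$|\langle\chi(\mathbf x,\cdot)\chi(\mathbf x',\cdot)\rangle-p(\mathbf x)p(\mathbf x')|\le n^{-6}.$$
3. *For $m=\lfloor g/(40B)\rfloor$, we have $\beta(X^{(m)}_{\le0},Y_{>3g})\le2^{-g/4}$.*

*Proof.* Choose all table entries independently. The $\gamma_i$ are fair bits, and each entry of $\kappa_l$ takes each of the values 0 and 1 with probability $B/n$. By the Borel–Cantelli lemma, it suffices to show that the failure probabilities are summable.

*Item 1.* Two distinct windows of $\eta$ of length $3n$ carry the same word with probability $2^{-3n}$. Averaged over the tables, the two probabilities are therefore at most $2B/n$ and $l^2(4B^2n^{-2}+2^{-3n})$. Apply Markov's inequality.

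*Item 2.* We treat the product; a single context is handled in the same way. For a given $c$, at most $\Delta$ entries of $\kappa_l$ are consulted. The two contexts consult different entries at a common offset $r$. At different offsets, two consulted entries coincide for a fraction at most $2^{-\Delta/2}=n^{-20}$ of the words $c$. Thus the mean of the average is within $\Delta^2n^{-20}$ of $p(\mathbf x)p(\mathbf x')$.

Changing one entry changes the average by at most the fraction of words $c$ which consult it. These fractions are at most $\Delta n^{-20}$, and their sum is at most $\Delta$. By the bounded differences inequality (McDiarmid (1989)), a deviation of $n^{-6}/2$ has probability at most $2\exp(-n^8/(2\Delta^2))$. There are only $2^{O(n)}$ pairs of contexts.

*Item 3.* Let $\Gamma=(g,2g]$. Consider the active pairs $(l,u)$ with $l\le m$, $u>g$ and site $q\le0$. Call such a pair *late* if $u>3g$. Each of the pairs considered defines through (4.1) a linear form in $\pi_\Gamma$. Call $\eta$ *regular* if no subfamily containing a late pair has forms summing to zero.

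Let $\widetilde X_{\le0}$ be obtained from $X^{(m)}_{\le0}$ by putting back $V_q$ at the sites of late pairs. It is a function of $Y_{\le3g}$. Fix a regular $\eta$ and the bits $\pi_i$, $i\notin\Gamma$. The values (4.1) of the late pairs are then independent fair bits, independent of the values of the other pairs. So $\widetilde X_{\le0}$ and $X^{(m)}_{\le0}$ have the same conditional law. Neither involves $V_{>0}$, and hence

$$\beta(X^{(m)}_{\le0},Y_{>3g})\le2\,\mathbb P(\eta\text{ is not regular}).$$

Now fix $\eta$, the maps $\kappa_l$, and a subfamily containing a late pair. For $i\in\Gamma$, the coefficient of $\pi_i$ in its sum is $\sum_{q\in S_i}\gamma_{i-q}$, where the sets of sites $S_i$ decrease with $i$. They are nonempty because $40m\le g$. The least index $i-\max S_i$ is strictly increasing in $i$. So these $g$ coefficients are independent fair bits, and they all vanish with probability $2^{-g}$.

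Suppose that, at each level $l\le m$, the windows of $\eta$ of length $3n$ ending in $(g,4n]$ carry distinct words. Then the mean number of subfamilies is at most

$$\prod_{l\le m}(1+2B/n)^{4n}\le e^{8Bm}\le e^{g/5}.$$

The supposition fails with probability at most $\sum_{l:\,4n>g}16n^22^{-3n}=O(2^{-g/2})$. The mean over the tables of $\mathbb P(\eta\text{ is not regular})$ is thus $O(2^{-g/2})$. Markov's inequality concludes. □

From now on, such tables are fixed.

### 4.2. The rate of dependence

**Proposition 3.** *There is $\rho_0<1$ such that $X$ satisfies $\tau_\infty(i)=O(\rho_0^i)$.*

*Proof.* By item 1 of Lemma 4, $\mathbb P(X_0\ne X_0^{(m)})=O(2^{-m/2})$. Hence $\mathrm H(X_0|X_0^{(m)})=O(2^{-m/4})$. The variable $X_0^{(m)}$ is a function of $Y_{[0,2^{m+2}]}$. So $X_0$ equals a function of $Y_{[0,r]}$ except with probability $O(r^{-1/2})$, and $\mathrm H(X_0|Y_{\le T})=O(T^{-1/4})$.

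For large $g$, take $m=\lfloor g/(40B)\rfloor$, $G=3g$, $T=\lceil2^{m/8}\rceil$ and $r=\lceil T^{1/16}\rceil$. Apply (2.2) with $Z=X^{(m)}$ and $S=(\eta,\pi)_{(G,T]}$. Since $V_{>0}$ is independent of $(X_{\le0},\eta,\pi)$, item 3 gives

$$\beta(X_{\le0},Y_{(G,T]})\le2^{-g/4}+O(2^{-m/16}).$$

By Proposition 1,

$$\tau_\infty(3g+1)=O\big(r^{-1/2}+2^{-g/4}+2^{-m/16}+rT^{-1/8}\big).$$

Each term is exponentially small in $g$. □

## 5. Absence of a causal representation

We prove a statement which does not require the noise to be stationary.

**Proposition 4.** *Let $B$ be larger than some absolute constant. Then $X$ cannot be realized together with a sequence $(\zeta_i)$ of independent variables such that each $X_i$ is a function of $\zeta_{\le i}$ and*

$$\lim_{r\to\infty}\ \sup_i\ \inf_f\ \mathbb P\big(\eta_i\ne f(\zeta_{(i-r,i]})\big)=0.\tag{5.1}$$

*Proof of Theorem 2.* Proposition 2 shows that 2 implies 1. For the converse, consider the sequence of blocks $(X_{[Mi,Mi+M)})_{i\in\mathbb Z}$. Its coefficient at lag $i$ is at most $M\tau_\infty(M(i-1)+1)=O(\rho_0^{Mi})$. If 2 fails, this is $O(a_i)$ for large $M$.

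Suppose that the block sequence is causal, with noise $\zeta'$. Put $\zeta_{Mi}=\zeta_i'$, and let the other $\zeta_j$ be constant. Then (5.1) holds by periodicity and martingale convergence, contrary to Proposition 4. The case $M=1$ gives the last assertion of the theorem. □

### 5.1. Information in windows

Assume from now on that a realization as in Proposition 4 exists. The letter $C$ denotes absolute constants. In particular, they do not depend on $B$ or on the realization.

Fix a power of two $R$. For each $j\ge0$, define $\hat\eta$ on $[jR,(j+1)R)$ by recomputing $\eta$ after replacing $\zeta_{<jR}$ with a fresh independent copy. We include this copy in $\zeta_{jR}$. The $\hat\eta_i$ are independent fair bits, and $\hat\eta_{\ge t+R}$ is independent of $\zeta_{<t}$ for every $t\ge0$.

For an interval $I$, let $d(I)$ be the proportion of $i\in I$ such that $i\ge0$ and $\eta_i\ne\hat\eta_i$. By (5.1), $\mathbb E\,d([0,N))\to0$ as $R\to\infty$, uniformly over multiples $N$ of $R$.

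Let $\mathcal K=\sigma(\zeta_i,i\ge0)$. The information in $I$ is

$$\iota(I)=-\log\mathbb P(\eta_I=x\mid\mathcal K)\big|_{x=\eta_I}.$$

It is nonnegative and increases with $I$.

Take large integers $l_0<l_1$, and put $N=2^{l_1}$. Let $t$ be uniform on the integers of $[0,N)$ and independent of everything else. We write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ when $t$ is averaged as well.

For a dyadic interval $I$, let $I^-$ and $I^+$ be its left and right neighbours of the same length. Let $5I$ be the concentric interval five times as long. Let $J_k$ be the dyadic interval of length $2^k$ containing $t$, and put

$$U_k=[\min J_k^-,t),\quad i_k=\iota(U_k),\quad j_k=\iota(5J_k),\quad d_k=d(J_k),\quad d_k^-=d(J_k^-).$$

Both $i_k$ and $j_k$ are nondecreasing in $k$.

Choose an absolute $\theta\in(0,1/8)$ such that Hamming balls of radius $4\theta\Delta$ in $\{0,1\}^\Delta$ have at most $2^{\Delta/640}=n^{1/16}$ points. Call $t$ *$l$-good* if $d([t,t+r))\le4\theta$ for $1\le r\le40l$. The indicator $G_l$ of this event is nonincreasing in $l$. A covering from left to right shows that, in any interval $I$,

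$$\text{the proportion of points which are not $l$-good is at most }\ \frac{d(I)}{4\theta}+\frac{40l}{|I|}.\tag{5.2}$$

Put $A=100$, $w(u)=(u-2A)_+e^{-u}$ and $l'=l-\lfloor l/16\rfloor$. Define

$$v_k=(\theta-d_k^-)_+,\qquad\bar v_l=\min_{l'\le k\le l}v_k,$$

$$\Phi_l=\max_{1\le k\le l}(i_k-Ak)_+,\qquad\lambda_l=\int_{\Phi_{l-1}/l}^{\Phi_l/l}w(A+u)\,du.$$

The proof compares the two finite quantities

$$\Lambda=\sum_{l_0<l\le l_1}\bar{\mathbb E}\big[G_l\bar v_l^3\lambda_l\big],\qquad\Sigma=\sum_{l_0/2\le k\le l_1}\bar{\mathbb E}\Big[(\theta-d_k)_+^3\int_{j_{k-3}/k}^{j_k/k}w(u)\,du\Big].$$

Roughly, $\Sigma$ measures all the information lost as windows shrink, and $\Lambda$ only the loss in excess of $A$ bits per level.

**Lemma 5.** *There is an absolute $c_*>0$ such that, for $R$ large enough and for every $l_0$, we have $\Lambda\ge c_*$ for all large $l_1$.*

**Lemma 6.** *$\Lambda\le CB^{-1}(1+\Sigma)+o(1)$, where $o(1)\to0$ as $l_0\to\infty$, for fixed $B$ and $R$, uniformly in $l_1$.*

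**Lemma 7.** *For $l_0$ large, $\Sigma\le C(1+\Lambda)$.*

*Proof of Proposition 4.* Lemmas 6 and 7 give $\Lambda\le CB^{-1}(1+\Lambda)+o(1)$. Choosing $B$, $R$, $l_0$ and $l_1$ large, in this order, contradicts Lemma 5. □

*Proof of Lemma 5.* If $d_k^->\theta/2$ for some $k\le l_1$, then $t\in I\cup I^+$ for a maximal dyadic interval $I\subset[0,N)$ with $d(I)>\theta/2$. This has probability at most $4\,\mathbb E\,d([0,N))/\theta$. Together with (5.2), this shows that for large $R$, with probability at least $3/4$, we have $G_{l_1}=1$ and $v_k\ge\theta/2$ for all $k\le l_1$.

By (5.1), the word $\eta_{U_{l_0}}$ equals a $\mathcal K$-measurable word with probability tending to 1 as $l_1\to\infty$. So $i_{l_0}\to0$ in probability, and $\bar{\mathbb P}(\Phi_{l_0}=0)\to1$. Also, $\eta_{<0}$ is independent of $\mathcal K$, so $\Phi_{l_1}\ge N-Al_1$.

Let $F(u)=\int_{A+u}^\infty w$. Then $\lambda_l\ge F(\Phi_{l-1}/(l-1))-F(\Phi_l/l)$ and $F(0)=e^{-2A}$. Summing over $l$ gives $\Lambda\ge\frac14(\theta/2)^3e^{-2A}$ for large $l_1$. □

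We record two facts for the remaining proofs. If $I$ is dyadic of length $2^k$ and $t$ lies in its middle half, then $5J_{k-3}\subset I$. Hence, for $\varphi\ge0$,

$$\int_{\iota(I)}^{\iota(5I)}\varphi\le\frac2{|I|}\sum_{t\in I}\int_{j_{k-3}}^{j_k}\varphi.\tag{5.3}$$

Moreover,

$$\sum_{k\ge4}k^{-2}\int_{j_{k-3}}^{j_k}e^{-z/(4k)}\,dz\le C,\tag{5.4}$$

because the terms with $K\le k<2K$ add up to at most $24/K$.

### 5.2. The effect of the checks

*Proof of Lemma 6.* Fix $l\in(l_0,l_1]$, with $l_0$ large in terms of $B$ and the tables. For $y\ge0$, put

$$y_k=y-A(l-k),\qquad L_y=\{i_l>y,\ \ i_k\le y_k\text{ for }l'\le k<l\}.$$

If $\Phi_{l-1}\le y-Al<\Phi_l$, then $L_y$ holds. Therefore

$$\lambda_l\le\int_0^\infty\mathbb 1_{L_y}\,\frac{w(y/l)}l\,dy.\tag{5.5}$$

Fix $y$ and $t$, and let $h=\bar v_l^3\mathbb 1_{L_y}$ and $\mathcal F_k=\mathcal K\vee\sigma(\eta_{U_k})$. Let $\mathsf c=\eta_{[t,t+\Delta)}$ be the next block, and let $\mathsf c_0$ be a most likely value of $\mathsf c$ given $\mathcal F_{l'}$. Put

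$$\mathsf D=\{\mathsf c\ne\mathsf c_0\},\qquad\delta_k=\mathbb P(\mathsf D|\mathcal F_k),\qquad i_k'=\iota(U_k\cup[t,t+\Delta)).$$

On $\mathsf D$ we have $i_k'\ge i_k-\log\delta_k$ for $l'\le k\le l$, and $i'_{l'}\ge i_{l'}+1$.

Let $I$ be dyadic of length $2^k$, and let $t$ run through one residue class modulo $\Delta$ in $I^+$. Then

$$\text{the intervals }[i_k,i_k')\text{ are disjoint and contained in }[\iota(I),\iota(5I)).\tag{5.6}$$

With $k=l'$, this gives

$$\bar{\mathbb P}(\mathsf D,\ i_{l'}\le y)\le(y+1)\Delta\,n^{-15/16}.\tag{5.7}$$

Call a term *negligible* if its average over $t$ is at most $C_{B,R}(1+y)n^{-1/16}$, where $C_{B,R}$ depends only on $B$ and $R$.

*Step 1: forbidden blocks.* The past $X_{<t}$ determines a context $\mathbf x=(x,F,e)$ as follows. Take $x=\eta_{[t-3n,t)}$. Let $F$ be the set of $r\in[\Delta/2,\Delta)$ such that $q=t+r-4n$ is not the site of an active pair of level less than $l$. For $r\in F$, put

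$$e_r=1+W_q+\sum_{q<i\le t+r-\Delta}\gamma_{i-q}\pi_i\pmod 2.$$

Active pairs of level $k$ are more than $k^2$ apart. So at most $\sum_{10\le k<l}(20l/k^2+1)\le10l$ offsets are excluded, and $|F|\ge\Delta/4$.

Write $\chi(c)=\chi(\mathbf x,c)$. If $\chi(\mathsf c)=1$, then some pair $(l,t+r)$ with $r\in F$ fires but violates (4.1). It is therefore inactive, so another pair of level $l$ fired during the preceding $l^2$ steps. By Lemma 4,

$$\mathbb P(\chi(\mathsf c)=1)\le\Delta\,n^{-3/2}.\tag{5.8}$$

*Step 2: the most likely block is often forbidden.* This is where causality is used. For a deterministic word $c$, define

$$\mu_k(c)=\sum_{z\ne\eta_{U_l}}\mathbb E\big[\chi(c)\mathbb 1_{\{\eta_{U_l}=z\}}\mid\mathcal F_k\big],$$

$$m(c)=\mathbb E[h\chi(c)\mid\mathcal F_{l'}],\qquad s(c)=\sum_{l'\le k<l}\mathbb E[\chi(c)\mu_k(c)\mid\mathcal F_{l'}].$$

Thus $\mu_k(c)$ is the conditional mass of the pasts which forbid $c$ and differ from the actual past on $U_l$. Let $p=B\Delta/(8n)$. Since $|U_l|<2n$, item 2 of Lemma 4 gives

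$$\langle m\rangle\ge p\,\mathbb E[h|\mathcal F_{l'}],\qquad\langle s\rangle\le l\big((20lB/n)^2+n^{-6}\big)\le n^{-15/8}.$$

To bound the variance of $m(c)$ in $c$, take two pasts which are conditionally independent given $\mathcal F_{l'}$. If their words $\eta_{U_l}$ differ, the covariance of their functions $\chi$ is at most $3n^{-6}$. On $L_y$, the conditional probability of the actual word $\eta_{U_l}$ is at most $2^{-A(l-l')}\le n^{-6}$. The variance is therefore at most $4n^{-6}$.

By the inequalities of Chebyshev and Markov, the set

$$\mathsf S=\big\{c:\ m(c)<p\,\mathbb E[h|\mathcal F_{l'}]-n^{-7/4}\ \text{ or }\ s(c)>n^{-7/4}\big\}$$

has at most $2n^{-1/8}2^\Delta$ elements.

The conditional expectation, given $\mathcal K$ or $\mathcal F_k$, of a function of $\zeta_{<t}$ is again a function of $\zeta_{<t}$. Hence $\mathsf S$ depends only on $\zeta_{<t}$, and it is independent of $\hat\eta_{\ge t+R}$. If $G_l=1$ and $\mathsf c\in\mathsf S$, then $\hat\eta_{[t,t+\Delta)}$ is within Hamming distance $4\theta\Delta$ of $\mathsf S$. It follows that

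$$\mathbb P(G_l=1,\ \mathsf c\in\mathsf S)\le2^{R+1}n^{-1/16}.\tag{5.9}$$

Consider the event $\mathsf G=\{\mathsf c_0\notin\mathsf S,\ \delta_{l'}\le n^{-1/4}\}\in\mathcal F_{l'}$. By (5.7), (5.9) and Markov's inequality, $\mathbb E[G_lh]\le\mathbb E[h\mathbb 1_{\mathsf G}]$ up to a negligible term. By the definition of $\mathsf S$,

$$p\,\mathbb E[h\mathbb 1_{\mathsf G}]\le\mathbb E[h\chi(\mathsf c_0)\mathbb 1_{\mathsf G}]+n^{-7/4}.$$

Let

$$\mathsf K=\mathsf G\cap L_y\cap\mathsf D\cap\big\{\chi(\mathsf c_0)=1,\ \ \mu_k(\mathsf c_0)\le n^{-1/2}\text{ for }l'\le k<l\big\}.$$

Imposing $\mathsf D$ costs at most $\Delta n^{-3/2}$, by (5.8). Imposing the bounds on $\mu_k$ costs at most $n^{-5/4}$, since $s(\mathsf c_0)\le n^{-7/4}$ on $\mathsf G$. As $p\ge1/n$, we obtain

$$\mathbb E[G_lh]\le p^{-1}\mathbb E[\bar v_l^3\mathbb 1_{\mathsf K}]+\text{a negligible term}.\tag{5.10}$$

*Step 3: forced deviations create information in shorter windows.* For $l'\le k<l$ we have

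$$\mathbb P(\mathsf K|\mathcal F_k)\le2^{i_k-y}+n^{-1/2}.\tag{5.11}$$

Indeed, if the left side is positive, pick a value of $\eta_{U_l}$ which contributes to it. This value has conditional probability less than $2^{i_k-y}$. All the others contribute at most $n^{-1/2}$, by the bound on $\mu_k(\mathsf c_0)$.

Define

$$Q_k=\{i_k\le y_k\}\cap\{\delta_k<2^{i_k-y_k}\ \text{ or }\ \delta_k\le n^{-1/4}\}\in\mathcal F_k,$$

$$\xi_k=\mathbb 1\{i_k\le y_k<i_k'\}+\mathbb 1\{i_k\le y,\ i_k'\ge i_k+l/4\}\,2^{-(y-i'_{k+1})_+/2}.$$

Then

$$\xi_k\ge2^{-(y-i'_{k+1})_+/2}\quad\text{on }Q_k\cap\mathsf D.\tag{5.12}$$

The event $Q_{l'}$ holds on $\mathsf K$. Split $\mathsf K$ according to the largest $k<l$ for which $Q_k$ holds. If $k=l-1$, then $\xi_k\ge1$, because $i_l'>y$.

If $k<l-1$, we are in the $\mathcal F_{k+1}$-measurable event $E_k=(Q_k\cap\{i_{k+1}\le y_{k+1}\})\setminus Q_{k+1}$. On $E_k$,

$$\delta_{k+1}>n^{-1/4}\qquad\text{and}\qquad\varrho:=2^{i_{k+1}-y}/\delta_{k+1}\le2^{-A(l-k-1)}.$$

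Since $\bar v_l\le v_k$ and $v_k$ is $\mathcal F_k$-measurable, (5.11) gives

$$\mathbb E[\bar v_l^3\mathbb 1_{\mathsf K\cap E_k}]\le\mathbb E\big[v_k^3\mathbb 1_{E_k}(\varrho+n^{-1/4})\delta_{k+1}\big]=\mathbb E\big[v_k^3\mathbb 1_{E_k\cap\mathsf D}(\varrho+n^{-1/4})\big].$$

On $E_k\cap\mathsf D$ we have $i'_{k+1}\ge y+\log\varrho$. So $\xi_k\ge\sqrt\varrho$ by (5.12), and thus $\varrho\le4^{k+1-l}\xi_k$.

The terms with $n^{-1/4}$ add up to at most $l\,n^{-1/4}\,\mathbb P(\mathsf D,i_{l'}\le y)$. By (5.7), this is negligible even after division by $p$. Returning to (5.10),

$$\bar{\mathbb E}[G_lh]\le\frac{32}B\sum_{l'\le k<l}2^{k-l}\,\frac{2^k}\Delta\,\bar{\mathbb E}[v_k^3\xi_k]+C_{B,R}(1+y)n^{-1/16}.\tag{5.13}$$

*Step 4: summation.* Let $I$ be dyadic of length $2^k$, and put $a=\iota(I)$ and $b=\iota(5I)$. For $t\in I^+$ we have $v_k=(\theta-d(I))_+$ and $i'_{k+1}\le b$. By (5.6),

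$$\frac1\Delta\sum_{t\in I^+}\xi_k\le\mathbb 1\{a\le y_k<b\}+\mathbb 1\{a\le y,\ b\ge a+l/4\}\Big(1+\frac{4(y-a)}l\Big)2^{-(y-b)_+/2}.$$

Integrate against $l^{-1}w(y/l)\,dy$. The first term gives $\int_a^bl^{-1}w((z+A(l-k))/l)\,dz$.

In the second term, the range $y\le b$ gives at most $C\int_a^bl^{-1}w(z/l)\,dz$. Indeed, under the probability proportional to $w$ on $[a/l,b/l]$, the mean of $u-a/l$ is at most $2A+2$. The range $y>b$ gives at most $Cl^{-1}e^{-a/(2l)}$, and it contributes only when $b\ge a+l/4$. It is therefore bounded by $Cl^{-2}\int_a^be^{-z/(2l)}dz$.

For $0\le r\le A(l-k)$, the mean value theorem gives

$$|w((z+r)/l)-w(z/k)|\le C(l-k)k^{-1}e^{-z/(4k)}.$$

The whole integral is thus at most

$$C(l-k)\int_a^b\big(k^{-1}w(z/k)+k^{-2}e^{-z/(4k)}\big)\,dz.$$

Insert this in (5.13), use (5.5), and sum over $l$, noting that $\sum_{l>k}(l-k)2^{k-l}=2$. By (5.3) and (5.4), the intervals $I\subset[0,N)$ contribute at most $CB^{-1}(\Sigma+1)$. The intervals $I=[-2^k,0)$ contribute at most $CB^{-1}\sum_k2^k/N\le CB^{-1}$. The negligible terms add up to $O(2^{-l_0/16})$. □

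### 5.3. Comparison of the two losses

For a finite sequence $b$, let $\mathcal V(b)=\sup\sum_r|b_{k_{r+1}}-b_{k_r}|^3$, the supremum being over increasing sequences of indices.

**Lemma 8.** *Let $\varphi$ be $w$ or $w(A+\cdot)$, and let $s\in\{1,3\}$. Let $(x_k)$ be nonnegative and nondecreasing, and let $b_k\in[0,1]$. Define*

$$S=\sum_kb_k^3\int_{x_{k-s}/k}^{x_k/k}\varphi,\qquad T=\sum_k\frac{b_k^3}k\,\frac{x_k}k\,\varphi\Big(\frac{x_k}k\Big),$$

*both sums being over the same finite interval of integers $k\ge6$. Then $S\le C(T+1+\mathcal V(b))$ and $T\le C(S+1+\mathcal V(b))$.*

*Proof.* Put $f_k=\int_{x_k/k}^\infty\varphi$ and $u=x_{k-s}/(k-s)$. Since $\varphi$ and $\varphi'$ decay exponentially,

$$\int_{x_{k-s}/k}^{x_k/k}\varphi=f_{k-s}-f_k+\int_{u(1-s/k)}^u\varphi=f_{k-s}-f_k+\frac s{k-s}\,u\varphi(u)+O(k^{-2}).$$

So on any interval of indices, the sums with all $b_k$ equal to 1 satisfy $|S-sT|\le C$.

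Cut the indices, from left to right, into maximal intervals on which $\max b\le2\min b$. On each interval, either weighted sum is at most $C$ times the other, plus $C(\max b)^3$. For each interval but the last, adjoining the next index produces an oscillation of at least $\frac12\max b$. The numbers $(\max b)^3$ therefore add up to at most $1+8\mathcal V(b)$. □

*Proof of Lemma 7.* As functions of $t$, the $d_k$ form a martingale with values in $[0,1]$ as $k$ decreases from $l_1$. By Lépingle's (1976) inequality, the expectation of $\mathcal V$ for such a martingale is at most an absolute constant. So $\bar{\mathbb E}\mathcal V(d)\le C$.

Let $e_k=\|d_k-d_k^-\|_2$, with norms taken under $\bar{\mathbb P}$. Distinguish whether $J_k$ is the left or the right half of $J_{k+1}$. Only in the first case do $J_k$ and $J_k^-$ have different parents, and this gives

$$e_k\le3\|d_k-d_{k+1}\|_2+2^{-1/2}e_{k+1}.$$

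Martingale differences are orthogonal, so

$$\sum_ke_k^2\le C,\qquad\text{and hence}\qquad\bar{\mathbb E}\mathcal V(d^-)\le C.\tag{5.14}$$

Put $\tilde w(u)=uw(u)$. Lemma 8, with $x_k=j_k$ and $b_k=(\theta-d_k)_+$, gives

$$\Sigma\le C+C\sum_{l_0/2\le k\le l_1}k^{-1}\,\bar{\mathbb E}\big[(\theta-d_k)_+^3\,\tilde w(j_k/k)\big].$$

We now move from each dyadic interval $I$ of length $2^k$ to the $k$-good points of $I^+$. For $t\in I^+$ we have $\iota(I)\le i_k\le\iota(5I)$, and so

$$\tilde w(\iota(5I)/k)\le\tilde w(i_k/k)+\frac Ck\int_{\iota(I)}^{\iota(5I)}e^{-z/(4k)}\,dz.$$

The last terms contribute at most $C$ in total, by (5.3) and (5.4). If $d(I)<\theta$ and $|d(I^+)-d(I)|\le\theta$, then at least a quarter of $I^+$ is $k$-good, by (5.2).

Three kinds of terms remain, and each contributes at most $C$: those with $|d(I^+)-d(I)|>\theta$, by (5.14); those from the last interval of each length in $[0,N)$; and those with $k\le l_0$. Thus

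$$\Sigma\le C+C\sum_{l_0<k\le l_1}k^{-1}\,\bar{\mathbb E}\big[G_kv_k^3\,\tilde w(i_k/k)\big].$$

We have $i_k-Ak\le\Phi_k\le i_k$, and $w$ vanishes on $[0,2A]$. Therefore

$$\tilde w(i_k/k)\le2e^A\,(\Phi_k/k)\,w(A+\Phi_k/k).$$

Apply Lemma 8 with $x_k=\Phi_k$, $\varphi=w(A+\cdot)$, $s=1$ and $b_k=G_kv_k$. Since $G_k$ is monotone, $\mathcal V(b)\le\mathcal V(d^-)+1$. We get

$$\Sigma\le C+C\sum_{l_0<l\le l_1}\bar{\mathbb E}[G_lv_l^3\lambda_l].$$

Finally, $v_l^3\le4\bar v_l^3+4o_l^3$, where $o_l$ is the oscillation of $d^-_k$ for $l/2\le k\le l$. For every $K$ we have $\sum_{K\le l<2K}\lambda_l\le C$, because $\Phi$ is nondecreasing. Summing over dyadic $K$ gives $\sum_lo_l^3\lambda_l\le C\mathcal V(d^-)$. By (5.14), $\Sigma\le C(1+\Lambda)$. □

## References

1. Berbee, H.C.P.: Random walks with stationary increments and renewal theory. Math. Centre Tracts 112, Amsterdam, 1979
2. Burton, R., Rothstein, A.: Isomorphism theorems in ergodic theory. Technical report, Oregon State University, 1977
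3. Carter, J.L., Wegman, M.N.: Universal classes of hash functions. J. Comput. System Sci. **18**, 143–154 (1979)
4. Comets, F., Fernández, R., Ferrari, P.A.: Processes with long memory: regenerative construction and perfect simulation. Ann. Appl. Probab. **12**, 921–943 (2002)
5. Dedecker, J., Prieur, C.: New dependence coefficients. Examples and applications to statistics. Probab. Theory Relat. Fields **132**, 203–236 (2005)
6. Doukhan, P., Truquet, L.: Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567 (2026)
7. Doukhan, P., Wintenberger, O.: Weakly dependent chains with infinite memory. Stochastic Process. Appl. **118**, 1997–2013 (2008)
8. Kalikow, S.: $T,T^{-1}$ transformation is not loosely Bernoulli. Ann. of Math. **115**, 393–409 (1982)
9. Lépingle, D.: La variation d'ordre $p$ des semi-martingales. Z. Wahrsch. Verw. Gebiete **36**, 295–316 (1976)
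10. Marton, K.: A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory **32**, 445–446 (1986)
11. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, 148–188. Cambridge University Press, 1989
12. Ornstein, D.S.: Ergodic theory, randomness, and dynamical systems. Yale University Press, 1974
13. Ornstein, D.S., Weiss, B.: Unilateral codings of Bernoulli systems. Israel J. Math. **21**, 159–166 (1975)
14. Propp, J.: Coding Markov chains from the past. Israel J. Math. **75**, 289–328 (1991)
15. Rosenblatt, M.: Stationary Markov chains and independent random variables. J. Math. Mech. **9**, 945–949 (1960)
16. Rosenblatt, M.: A comment on a conjecture of N. Wiener. Statist. Probab. Lett. **79**, 347–348 (2009)
17. Vershik, A.M.: Theory of decreasing sequences of measurable partitions. St. Petersburg Math. J. **6**, 705–761 (1995)
18. Wiener, N.: Nonlinear problems in random theory. MIT Press, 1958
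19. Wu, W.B.: Nonlinear system theory: another look at dependence. Proc. Natl. Acad. Sci. USA **102**, 14150–14154 (2005)
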